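# ON THE NUMBER OF ASYMPTOTICALLY INDEPENDENT KERNEL DENSITY ESTIMATORS FOR LINEAR PROCESSES UNDER SHORT-RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel density estimators computed from the $k_n$ large blocks in Bernstein's partition of $n$ observations of a linear process $X_t=\sum_{r\ge0}a_rZ_{t-r}$. The innovations have finite variance and a characteristic function with $\int|u\phi(u)|\,du<\infty$. The filters are uniformly invertible and satisfy $|a_r|\le M_0(1+r)^{-a}$, $a>1$. We prove that the small blocks can be chosen, for each such innovation law, so that the estimated curves are asymptotically independent in total variation, uniformly in the filter, if and only if $k_n=O(n^{(2a-4)/(2a-1)})$. Thus the exponent $2$ of Furmańczyk's central limit theorem is critical for the independence of whole curves. In the lower bound the innovation law is fixed and the filter varies with $n$. For a fixed invertible filter of exact order $r^{-a}$ we find the sharp condition for independence of the blocks of observations. If only $\phi\in L^1$ is required, independence of two curves fails for a single process whose coefficients decay arbitrarily fast.

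**1. Introduction.** Suppose that we observe $X_1,\dots,X_n$, where

$$X_t=\sum_{r=0}^\infty a_rZ_{t-r}\tag{1.1}$$

and the $Z_t$ are i.i.d., centred and square integrable, with density $h$ and characteristic function $\phi$. Given a probability density $K$ and a bandwidth $b_n>0$, the marginal density is estimated by

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).\tag{1.2}$$

Asymptotic normality of $f_n$ at fixed points goes back to Chanda [2]. Hallin and Tran [8] obtained it for $\phi\in L^1$ and $a_r=O(r^{-a})$, $a>4$, with a restriction on the bandwidth. Furmańczyk [5] reached $a>2$ for all bandwidths with $b_n\to0$ and $nb_n\to\infty$, assuming

$$\int|u\phi(u)|\,du<\infty.\tag{1.3}$$

His proof cuts the sample into large and small blocks. Its key step ([5], Lemma 3.2) says that the contributions of the large blocks to $f_n$, at fixed points, are asymptotically independent. Wu and Mielniczuk [14] later used martingales to prove the limit theorem for $\sum|a_r|<\infty$. So at finitely many fixed points the exponent $2$ is not a barrier.

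We ask how far the independence statement can be improved. Does it hold for the whole curves, in total variation? This is the form needed to treat arbitrary functionals of the block estimators as independent. We show that, under the moment and smoothness assumptions of [5] and uniformly over invertible filters, the largest possible number of blocks has the exact order $n^{(2a-4)/(2a-1)}$. For $a<2$ even two curves can be strongly dependent. We also determine how this order changes with the smoothness and the moments of the innovations.

The closest earlier results are the mixing bounds of Gorodetskii [7], Withers [13] and Pham and Tran [12]; see also Davidson [3] and Heinrichs [9]. A bound on the absolute regularity coefficient yields independence of blocks in total variation (see Eberlein [4]). These results are sufficient conditions. Those of [7] and [12] require

$$\int|h(x+y)-h(x)|\,dx\le M|y|,\tag{1.4}$$

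which does not follow from (1.3) and finite variance. The classical short-memory examples without mixing have discrete innovations (Andrews [1]) or a non-invertible filter ([7]). Moreover, failure of mixing would not answer our question, because a kernel estimator forgets the order of the observations.

Our examples exploit the fact, familiar from Ibragimov and Has'minskii [10], that an irregular density allows very precise estimation of location. Up to slowly growing factors, finite variance lets a mass $1/n$ be spread over an interval of length $n^{1/2}$, and (1.3) lets it be concentrated near a lattice of span $n^{-3/2}$. The largest observation then reveals the contribution of the remote past with precision $n^{-3/2}$. That contribution can be of order $n^{1/2-a}$, and the two orders agree at $a=2$.

**2. Assumptions and main results.** The kernel $K$ is any probability density, and the bandwidths are any positive numbers. We fix $a>1$, $M_0\ge2$, $s>0$ and $m\ge2$, and put

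$$\beta=a-\tfrac12,\qquad \gamma=\frac{sm}{m+1},\qquad \kappa=\beta\gamma .$$

We assume that $\gamma<2$, and we use the following conditions.

(B.1) $EZ_1=0$, $E|Z_1|^m<\infty$ and $\int|u|^s|\phi(u)|\,du<\infty$.

(B.2) $|a_r|\le M_0(1+r)^{-a}$ for all $r$, and $A(z)=\sum a_rz^r$ satisfies $|A(z)|\ge1/M_0$ for $|z|\le1$.

(B.3) The integers $k=k_n\ge2$, $p=p_n$ and $q=q_n$ satisfy $p+q=\ell:=\lfloor n/k\rfloor$, $q\to\infty$ and $q/p\to0$.

Let $\mathcal Z(s,m)$ be the class of laws satisfying (B.1), and $\mathcal A(a)$ the class of filters satisfying (B.2). The innovation laws of [5] form the class $\mathcal Z(1,2)$, for which $\kappa=(2a-1)/3$.

Sequences satisfying (B.3) will be called a *scheme*. Its large blocks and their estimators are

$$I_j=\{(j-1)\ell+q+1,\dots,j\ell\},\qquad f_{n,j}(x)=\frac1{pb_n}\sum_{t\in I_j}K\Big(\frac{x-X_t}{b_n}\Big),\qquad 1\le j\le k.$$

We regard $f_{n,j}$ as a random element of $L^1(\mathbb R)$. With $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, put

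$$\Delta_n=d_{TV}\Big(\mathcal L(f_{n,1},\dots,f_{n,k}),\ \bigotimes_{j=1}^k\mathcal L(f_{n,j})\Big).$$

Let $\Delta_n^*$ be the same distance for the vectors $(X_t)_{t\in I_j}$. Clearly $\Delta_n\le\Delta_n^*$.

**Theorem 2.1.** *Let $2\le k_n=o(n)$.*

(i) *If*

$$k_n=O(n^{1-1/\kappa}),\tag{2.1}$$

*then for every law in $\mathcal Z(s,m)$ there is a scheme with $k_n$ large blocks such that $\sup_{A\in\mathcal A(a)}\Delta_n^*\to0$.*

(ii) *If (2.1) fails, then there is a law in $\mathcal Z(s,m)$, with a positive symmetric $C^\infty$ density, such that*

$$\limsup_{n\to\infty}\ \sup_{A\in\mathcal A(a)}\Delta_n=1$$

*for every scheme with $k_n$ large blocks, every kernel and all bandwidths.*

For $\kappa<1$ condition (2.1) never holds. In this case two curves can share a non-trivial event in the limit.

**Theorem 2.2.** *Let $\kappa<1$ and $2\le k_n=o(n)$. There are a law in $\mathcal Z(s,m)$, filters $A_n\in\mathcal A(a)$ and numbers $\lambda_n$ with the following property. For every scheme with $k_n$ large blocks, the event $E_j=\{\cos(\lambda_n\max_{t\in I_j}X_t)>0\}$ is determined by $f_{n,j}$, and along a subsequence*

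$$P(E_1)\to\tfrac12,\qquad P(E_1\triangle E_2)\to0.\tag{2.2}$$

In the next two theorems the process does not depend on $n$.

**Theorem 2.3.** *Fix a scheme and a filter $A\in\mathcal A(a)$ with $\liminf_N N^{2a-1}\sum_{r\ge N}a_r^2>0$. Then $\Delta_n^*\to0$ for every law in $\mathcal Z(s,m)$ if and only if*

$$k_nq_n^{1-\kappa}=O(1).\tag{2.3}$$

*If (2.3) fails, then $\limsup\Delta_n^*=1$ for some law in $\mathcal Z(s,m)$.*

The last theorem concerns the assumption $\phi\in L^1$ of [8].

**Theorem 2.4.** *Fix a scheme and positive numbers $\alpha_1,\alpha_2,\dots$ There is a process (1.1) such that:*

(i) *$a_0=1$, $0<a_r\le\alpha_r$ for $r\ge1$, and $\sum_{r\ge1}a_r\le1/2$;*

(ii) *$\phi\in L^1$, and $h$ is symmetric and lies between two positive multiples of the standard normal density;*

(iii) *along a subsequence, $\Delta_n\to1$ and (2.2) holds for some events $E_1,E_2$ determined by $f_{n,1},f_{n,2}$, respectively.*

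**3. Auxiliary results and proofs.** The letter $M$ stands for constants which may depend on $a,M_0,s,m$ and the innovation law. A *linear form* is a sum $V=\sum v_tZ_t$ in independent copies of $Z_1$, with non-random coefficients such that $\|V\|:=(\sum v_t^2)^{1/2}<\infty$. Under (B.1) the Marcinkiewicz–Zygmund inequality gives

$$E|V|^m\le M\|V\|^m.\tag{3.1}$$

For a power series $F$, let $\|F\|_1$ be the $\ell^1$ norm of its coefficients, and $\tau_N(F)$ the $\ell^2$ norm of those with index at least $N$. We write $\hat g(u)=\int e^{iux}g(x)\,dx$.

The first part of the next lemma is a standard weighted form of Wiener's lemma.

**Lemma 3.1.** *Let $A\in\mathcal A(a)$ and $C=1/A=\sum c_rz^r$. Then $|c_r|\le M(1+r)^{-a}$, uniformly in $A$. If $\liminf N^\beta\tau_N(A)>0$, then $\liminf N^\beta\tau_N(C)>0$.*

*Proof.* By Wiener's lemma there is a polynomial $Q$ with $\|1-QA\|_1<1/2$. Since $\mathcal A(a)$ is compact in $\ell^1$, finitely many polynomials $Q$ serve the whole class. So the coefficients of $F=1-QA$ are bounded by $M(1+r)^{-a}$, uniformly in $A$.

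In each product contributing to the $r$-th coefficient of $F^j$, one of the $j$ indices is at least $r/j$. Hence this coefficient is at most $Mj^{1+a}2^{-j}(1+r)^{-a}$ in modulus. The first claim follows from $C=Q\sum_{j\ge0}F^j$.

Now write $A=A'+A''$ and $C=C'+C''$, where $A'$ and $C'$ contain the powers below $N$. The polynomial $P=1-A'C'=A''C+A'C''$ has degree less than $2N$, and $\|P\|_1\to0$. Since $A''=AP-AA'C''$,

$$\tau_{3N}(A)\le\|P\|_1\tau_N(A)+\|A\|_1^2\,\tau_N(C)\le o(N^{-\beta})+M\tau_N(C).$$

This proves the second claim. ∎

Put $H(y)=\int\big(\sqrt{h(x+y)}-\sqrt{h(x)}\big)^2dx$. The exponent $\gamma$ enters the upper bound through the following lemma. Its local step is a form of Glaeser's inequality [6].

**Lemma 3.2.** *Under (B.1),*

$$\int H(y)\,|y|^{-1-\gamma}\,dy<\infty.\tag{3.2}$$

*Proof.* Note that $\gamma<s<3$. Fix $\sigma$ with $\gamma<\sigma<\min(s,2)$, and put

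$$d(x)=(1+|x|)^{-m/\gamma},\qquad \Phi(d)=\int\min(|ud|^\sigma,|ud|^3)\,|\phi(u)|\,du.$$

Fix $x$, write $d=d(x)$, and let $g(v)=h(x+dv)$ for $|v|\le1$. In the Fourier inversion formula for $g$, subtract from $e^{-iudv}$ its quadratic Taylor polynomial in $v$ whenever $|ud|\le1$. This gives $g=P+G$, where $P$ is a polynomial of degree at most two and $G$ has Hölder $C^\sigma[-1,1]$ norm at most $M\Phi(d)$. All norms on such polynomials are equivalent, so the $C^\sigma$ norm of $P$ is at most $M\int_{-1}^1|P|$. Hence the $C^\sigma$ norm of $g$ is at most

$$\Lambda=\Lambda(x):=M\Big(\frac1{d(x)}\int_{|z-x|\le d(x)}h(z)\,dz+\Phi(d(x))\Big).$$

We claim that

$$\big(\sqrt{g(v)}-\sqrt{g(0)}\big)^2\le9\Lambda|v|^\sigma,\qquad|v|\le1.\tag{3.3}$$

The left side is at most $|g(v)-g(0)|$, which settles the case $\sigma\le1$. For $\sigma>1$ put $v_0=(g(0)/\Lambda)^{1/\sigma}\le1$. From $|g(v)-g(0)-g'(0)v|\le\Lambda|v|^\sigma$ and $g(\pm v_0)\ge0$ we get $|g'(0)|\le2\Lambda v_0^{\sigma-1}$. (If $v_0=0$, then $g'(0)=0$ because $g\ge0$.) Therefore

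$$|g(v)-g(0)|\le3\Lambda|v|\max(|v|,v_0)^{\sigma-1}.$$

This proves (3.3) for $|v|\ge v_0$. For $|v|<v_0$ the left side of (3.3) is at most $(g(v)-g(0))^2/g(0)\le9\Lambda v^2v_0^{\sigma-2}\le9\Lambda|v|^\sigma$.

The integral in (3.2) equals

$$\iint\big(\sqrt{h(z)}-\sqrt{h(x)}\big)^2|z-x|^{-1-\gamma}\,dz\,dx.$$

Observe that $d\le1$, and that $d(z)\asymp d(x)$ when $|z-x|\le1$. Thus on the set $|z-x|>d(x)$ we also have $|z-x|\ge d(z)/M$. Bounding the square by $h(x)+h(z)$, we see that this set contributes at most $M\int h\,d^{-\gamma}=ME(1+|Z_1|)^m$.

By (3.3), the set $|z-x|\le d(x)$ contributes at most $M\int\Lambda(x)d(x)^{-\gamma}dx$. By Fubini's theorem, the first term of $\Lambda$ again gives at most $ME(1+|Z_1|)^m$. For the second, the relation $(1+|x|)^{m+1}=d(x)^{-s}$ and $\sigma<s<3$ yield

$$\int(1+|x|)^m\Phi(d(x))\,dx\le M\int_0^\infty\Phi(y)y^{-1-s}dy\le M\int|u|^s|\phi(u)|\,du<\infty.\qquad∎$$

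The next lemma is an elementary version of the bounds of Kabanov, Liptser and Shiryaev [11].

**Lemma 3.3.** *Let the $\sigma$-field $\mathcal F_0$ be independent of $(Z_1,\dots,Z_n)$, and let $y_t$ be measurable with respect to $\mathcal F_0\vee\sigma(Z_1,\dots,Z_{t-1})$. Put $S=\sum_{t\le n}EH(y_t)$. Then the laws of $(Z_t+y_t)_{t\le n}$ and $(Z_t)_{t\le n}$ are at total variation distance at most $2S^{1/3}$.*

*Proof.* Let $0<\varepsilon<1$. Put $y'_t=y_t$ if $\sum_{u\le t}H(y_u)\le\varepsilon$, and $y_t'=0$ otherwise. Then $P(y'\ne y)\le S/\varepsilon$ and $\sum H(y'_t)\le\varepsilon$.

Condition on $\mathcal F_0$. The map $Z\mapsto Z+y'$ is a triangular bijection preserving Lebesgue measure. Hence the Hellinger affinity between the laws of $Z+y'$ and $Z$ is $E\prod_t\xi_t$, where $\xi_t=(h(Z_t+y_t')/h(Z_t))^{1/2}$.

Given the past, $\xi_t$ has mean $\pi_t=1-H(y_t')/2$. Thus $E\prod(\xi_t/\pi_t)=1$, while $\prod\pi_t\ge1-\varepsilon/2$. So the affinity is at least $1-\varepsilon/2$, and the total variation distance is at most $\sqrt\varepsilon$.

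The distance in the lemma is therefore at most $\sqrt\varepsilon+S/\varepsilon$. Take $\varepsilon=S^{2/3}$ if $0<S<1$; the other cases are immediate. ∎

As in [7] and [12], we now turn the influence of the past into a shift of the innovations.

**Lemma 3.4.** *Assume (B.1) and $\kappa\ge1$. There is a function $\eta(x)\downarrow0$ as $x\to\infty$, depending on the innovation law, such that for every scheme*

$$\sup_{A\in\mathcal A(a)}\Delta_n^*\le4\big(kq^{1-\kappa}\eta(q)\big)^{1/3}.$$

*Proof.* By Plancherel's theorem, $H(y)=\int|e^{ixy}-1|^2\mu(dx)$ for a probability measure $\mu$, and (3.2) means that $\int|x|^\gamma\mu(dx)<\infty$. Put $\omega_u=\int\min(1,x^2u^{-2\beta})\,\mu(dx)$. Since $0<\kappa<2\beta$, splitting the sum at $u=|x|^{1/\beta}$ gives

$$\sum_{u\ge1}u^{\kappa-1}\omega_u\le M\int(1+|x|^\gamma)\,\mu(dx)<\infty.\tag{3.4}$$

For $t=(j-1)\ell+u\in I_j$ write

$$X_t=\sum_{r<u}a_rZ_{t-r}+\rho_t,\qquad y_t=\sum_{t'\in I_j,\ t'\le t}c_{t-t'}\rho_{t'},$$

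and put $y_t=0$ outside the large blocks. Both $\rho_t$ and $y_t$ involve only innovations with index at most $(j-1)\ell$. As $AC=1$,

$$X_t=\sum_{r<u}a_r(Z_{t-r}+y_{t-r}),\qquad t\in I_j.$$

So the collection of large blocks equals $\Xi(Z+y)$ for a non-random linear map $\Xi$ on $\mathbb R^n$.

We have $\|\rho_t\|\le Mu^{-\beta}$. By Lemma 3.1 and $\beta>1/2$,

$$\|y_t\|\le M\sum_{u'=1}^u(1+u-u')^{-a}(u')^{-\beta}\le M(u^{-\beta}+u^{-a}\sqrt u)\le Mu^{-\beta}.$$

Hence $EH(y_t)\le\int\min(4,x^2Ey_t^2)\,\mu(dx)\le M\omega_u$, and

$$S=\sum_tEH(y_t)\le Mk\sum_{u>q}\omega_u\le kq^{1-\kappa}\eta(q),\qquad\text{where }\ \eta(x):=M\sum_{u>x}u^{\kappa-1}\omega_u .$$

By (3.4), $\eta(x)\downarrow0$. By Lemma 3.3, the joint law of the blocks is within $2S^{1/3}$ of the law of $\Xi(Z)$.

Now, for each $j$, compute $\rho_t$, $t\in I_j$, from a separate independent copy of the innovation sequence, and put these copies into $\mathcal F_0$. Then $S$ is unchanged, and the law of $\Xi(Z+y)$ becomes the product of the laws of the blocks. A second application of Lemma 3.3 completes the proof. ∎

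We turn to the lower bounds. Complex random variables will be called *asymptotically uniform* if they converge in law to the uniform distribution on the unit circle.

**Lemma 3.5.** (i) *For any centred innovation law with a density and finite variance, $\sup|Ee^{iV}|\to0$ as $x\to\infty$, the supremum being over linear forms with $\|V\|\ge x$. In particular, $e^{iV_n}$ is asymptotically uniform if $\|V_n\|\to\infty$.*

(ii) *The order statistics of $(X_t)_{t\in I_j}$ are a Borel function of $f_{n,j}$.*

(iii) *If a statistic $\zeta_n$ tends to $1$ in probability under $P_n$ and is asymptotically uniform under $Q_n$, then $d_{TV}(P_n,Q_n)\to1$.*

*Proof.* (i) Given $\varepsilon>0$, choose $B$ such that $|\phi|\le\varepsilon$ outside $[-B,B]$. On $[-B,B]$ we have $|\phi(u)|\le e^{-cu^2}$ for some $c>0$. So $|Ee^{iV}|\le\max(\varepsilon,e^{-c\|V\|^2})$. For the last claim apply this to the non-zero integer multiples of $V_n$.

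(ii) We have $\hat f_{n,j}(u)=\hat K(b_nu)\,p^{-1}\sum_{t\in I_j}e^{iuX_t}$. The first factor does not vanish near $0$, and the sum is an entire function. Hence the continuous map from the order statistics to $f_{n,j}$ is injective. Its domain is $\sigma$-compact, so its inverse is Borel.

(iii) Use the events $\{|\zeta_n-1|<\varepsilon\}$ and let $\varepsilon\downarrow0$. ∎

The following lemma contains the main construction.

**Lemma 3.6.** *Let $\nu_n>0$, $e_n>0$ and $\lambda_n\ge1$ be given for infinitely many $n$, with*

$$\nu_n\lambda_n^{-\gamma}\to\infty,\qquad e_n\to0.$$

*There are a law in $\mathcal Z(s,m)$, with a positive symmetric $C^\infty$ density, and a subsequence with the following property.*

*Let $T=T_n\subset\mathbb Z$ satisfy $|T|\asymp\nu_n$. Let $W_t,D_t$ $(t\in T)$ be linear forms, depending on $n$, such that $D_t$ does not involve $Z_t$ and*

$$\max_{t\in T}\|W_t-Z_t\|=O(e_n),\qquad\lambda_n\max_{t\in T}\|D_t\|\to0.$$

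*Let $\theta$ be the first index in $T$ at which $W_t$ is largest. Then $\exp\{i\lambda_n(Z_\theta+D_\theta)\}\to1$ in probability along the subsequence.*

*Proof.* Let $\psi$ and $\chi$ be even $C^\infty$ probability densities supported in $\{1\le|x|\le2\}$ and $[-1,1]$, respectively. Put

$$\Pi_j(x)=2\pi j\sum_{r\in\mathbb Z}\chi\big(j(x-2\pi r)\big)=\sum_{r\in\mathbb Z}\hat\chi(r/j)e^{irx}.$$

For a subsequence $(n_j)$, write $\nu_j,\lambda_j,e_j$ for the values at $n_j$, and define

$$\varepsilon_j=\frac j{\nu_j},\qquad L_j=2^{-j}\nu_j^{1/m},\qquad g_j(x)=\frac1{L_j}\,\psi\Big(\frac x{L_j}\Big)\Pi_j(\lambda_jx).$$

Then $\hat g_j(u)=\sum_r\hat\chi(r/j)\hat\psi(L_j(u+r\lambda_j))$. Since $\hat\chi$ and $\hat\psi$ decrease rapidly, for $L_j\ge1$ we have

$$\Big|\int g_j-1\Big|\le\frac M{L_j^2},\qquad \sup g_j\le\frac{Mj}{L_j},\qquad\int|u|^s|\hat g_j(u)|\,du\le\frac{Mj^{1+s}\lambda_j^s}{L_j},\tag{3.5}$$

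where $M$ depends only on $\psi,\chi,s$. As $\nu_n\to\infty$, we can choose the $n_j$ successively so that, with $\nu_0=L_0=1$,

$$\lambda_j^\gamma\le4^{-j}\nu_j,\quad e_j\le4^{-j},\quad\nu_j\ge4^j\nu_{j-1},\quad L_j\ge8L_{j-1},\quad\tfrac12\le\int g_j\le2 .$$

In particular $L_j\ge8^j$ and $\nu_j\ge256^j$, so $\sum\varepsilon_j\int g_j<1$. Let $h_0$ be the standard normal density, and put

$$h=\varepsilon_0h_0+\sum_{j\ge1}\varepsilon_jg_j,$$

with $\varepsilon_0>0$ chosen so that $\int h=1$. The sum is locally finite, so $h$ is positive, even and smooth. Moreover,

$$\varepsilon_jL_j^m=j2^{-jm},\qquad\frac{\varepsilon_j\lambda_j^s}{L_j}=j2^j\Big(\frac{\lambda_j^\gamma}{\nu_j}\Big)^{(m+1)/m}\le j2^{-j}.$$

Together with (3.5), this shows that the law belongs to $\mathcal Z(s,m)$.

Regard each $Z_t$ as drawn from one component of this mixture, and take $n=n_j$. Each of the following events has probability tending to one.

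(a) *Some $Z_t$, $t\in T$, is at least $L_j$.* Indeed, $P(Z_1\ge L_j)\ge\varepsilon_j/4$ and $|T|\varepsilon_j\asymp j$.

(b) *Every $Z_t>L_j/2$, $t\in T$, comes from $g_j$.* The components $g_1,\dots,g_{j-1}$ vanish beyond $L_j/4$. The later components and the normal one contribute an expected number of at most

$$M\sum_{r>j}r4^{-r}+ML_j^{2m}\int_{L_j/2}^\infty h_0\to0.$$

(c) *No two of the $Z_t$, $t\in T$, which come from $g_j$ are within $2^{1-j/2}L_j$ of each other.* By (3.5) the expected number of such pairs is at most $Mj^32^{-j/2}$.

(d) *$|W_t-Z_t|<2^{-j/2}L_j$ for all $t\in T$.* By (3.1) the complement has probability at most $M\nu_j(2^{j/2}e_j/L_j)^m=M(2^{3j/2}e_j)^m$.

Let $\theta'$ be the index of the largest $Z_t$, $t\in T$. For $j>4$, events (a)–(c) imply that $Z_{\theta'}$ comes from $g_j$ and exceeds all the other $Z_t$ by more than $2^{1-j/2}L_j$. Then (d) gives $\theta=\theta'$. By the definition of $\Pi_j$, the number $\lambda_jZ_\theta$ is then within $1/j$ of $2\pi\mathbb Z$.

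It remains to show that $\lambda_jD_{\theta'}\to0$ in probability. Let $F$ be the distribution function of $Z_1$, and let $\varepsilon>0$. Since $D_t$ does not involve $Z_t$, conditioning on $Z_t$ and the Cauchy–Schwarz inequality give

$$P(\theta'=t,\ \lambda_j|D_t|>\varepsilon)\le P(\lambda_j|D_t|>\varepsilon)^{1/2}\int F^{(|T|-1)/2}dF\le\frac{M\lambda_j\|D_t\|}{\varepsilon\,|T|}.$$

Summing over $t\in T$ completes the proof. ∎

**Proof of Theorem 2.1.** (i) Condition (2.1) implies $\kappa\ge1$ and $k\ell^{1-\kappa}=O(1)$. With $\eta$ from Lemma 3.4, put

$$\varepsilon_n=\max\{\ell^{-1/2},\ \eta(\sqrt\ell)^{1/\kappa}\},\qquad q=\lceil\varepsilon_n\ell\rceil .$$

Then $\varepsilon_n\to0$ and $q\ge\sqrt\ell$, so (B.3) holds. Also $kq^{1-\kappa}\eta(q)\le k\ell^{1-\kappa}\varepsilon_n\to0$, and Lemma 3.4 applies.

(ii) We use the filters

$$X_t=Z_t+\delta\sum_{r=1}^NZ_{t-r},\qquad0<\delta\le N^{-a},\tag{3.6}$$

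which belong to $\mathcal A(a)$ for large $N$. For them $\|X_t-Z_t\|=\delta\sqrt N\le N^{-\beta}$. The case $\kappa<1$ is treated in the proof of Theorem 2.2, so let $\kappa\ge1$.

Since (2.1) fails, $n\ell^{-\kappa}\to\infty$ along a subsequence. Along it choose integers $v\to\infty$ so slowly that

$$N=2v\ell\quad\text{and}\quad\lambda=vN^\beta\quad\text{satisfy}\quad n\lambda^{-\gamma}\to\infty.$$

Then $N\le\lambda^\gamma=o(n)$, so $v=o(k)$. Take the law and the subsequence given by Lemma 3.6 with $\nu_n=n$ and $e_n=N^{-\beta}$. They do not depend on $p$, $q$, $K$ or $b_n$.

Now let a scheme be given. Choose $w\to\infty$ so slowly that

$$w\big(\sqrt{1/v+q/\ell}+N^{1-a}\big)\to0,\tag{3.7}$$

and use (3.6) with $\delta=(w/v)N^{-a}$, so that $\lambda\delta\sqrt N=w$. Put

$$\Sigma_j=\sum_{t\in I_j}X_t,\qquad R_j=\delta(\Sigma_{j-2v}+\dots+\Sigma_{j-1}).$$

Let $T$ be the union of the blocks $I_j$ with $j$ even and $2v<j\le k$. Then $|T|\sim n/2$. For $t\in I_j\subset T$ put $W_t=X_t$ and $D_t=X_t-Z_t-R_j$. The form $D_t$ involves only innovations preceding $Z_t$.

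The sets $\{t-N,\dots,t-1\}$ and $I_{j-2v}\cup\dots\cup I_{j-1}$ differ in at most $2\ell+2vq$ points. Replacing each $X_u$ in $R_j$ by $Z_u$ changes $R_j$ by at most $\delta N\cdot\delta\sqrt N$ in norm. Therefore

$$\lambda\|D_t\|\le\lambda\delta\sqrt{2\ell+2vq}+\lambda\delta^2N^{3/2},$$

which is bounded by the expression in (3.7).

Let $J$ be the number of the block containing the largest $X_t$, $t\in T$, and put

$$\zeta_n=\exp\big\{i\lambda\big(\max_{t\in T}X_t-R_J\big)\big\}.$$

This statistic uses only the maxima and the sums of the blocks. By Lemma 3.5(ii) it is a function of $f_{n,1},\dots,f_{n,k}$. Under their joint law, $\zeta_n=\exp\{i\lambda(Z_\theta+D_\theta)\}\to1$ in probability, by Lemma 3.6.

Under the product law, condition on the even blocks. This fixes $J$, the maximum and the even terms of $R_J$. Thus $\zeta_n$ is a constant of modulus one times $e^{-iV}$, where $V$ is $\lambda\delta$ times a sum of $v$ independent copies of $\Sigma_1$. The filter is non-negative with $a_0=1$, so $\|\Sigma_1\|\ge\sqrt p$. Hence, for large $n$,

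$$\|V\|\ge\lambda\delta\sqrt{vp}\ge w/2\to\infty.$$

By Lemma 3.5(i), $\zeta_n$ is asymptotically uniform. Lemma 3.5(iii) now gives $\Delta_n\to1$ along the subsequence. ∎

**Proof of Theorem 2.2.** Since $\kappa<1$, we can choose integers $v\to\infty$ so slowly that $N=v^4\ell$ and $\lambda=vN^\beta$ satisfy $\ell\lambda^{-\gamma}\to\infty$. Take the law and the subsequence from Lemma 3.6 with $\nu_n=\ell$ and $e_n=N^{-\beta}$, and use (3.6) with $\delta=N^{-a}$. Put

$$R=\delta\sum_{r=1}^NZ_{-r},\qquad W_t=X_t,\qquad D_t=X_t-Z_t-R.$$

Then $\lambda\|R\|=v$, and for $1\le t\le2\ell$ we have $\lambda\|D_t\|\le\lambda\delta\sqrt{2t}\le2/v$. Applying Lemma 3.6 to $T=I_1$ and to $T=I_2$, we obtain

$$G_j-e^{i\lambda R}\to0\quad\text{in probability},\qquad j=1,2,\tag{3.8}$$

where $G_j=\exp(i\lambda\max_{t\in I_j}X_t)$ is a function of $f_{n,j}$.

By Lemma 3.5(i), $e^{i\lambda R}$ is asymptotically uniform. Hence the events $E_j=\{\operatorname{Re}G_j>0\}$ satisfy (2.2). Furthermore, $G_1\overline{G_2}$ tends to $1$ under the joint law and is asymptotically uniform under the product law. So $\Delta_n\to1$ along the subsequence, which also completes the proof of Theorem 2.1(ii). ∎

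**Proof of Theorem 2.3.** If (2.3) holds, then $\kappa\ge1$, and $\Delta_n^*\to0$ by Lemma 3.4.

Otherwise pass to a subsequence on which $kq^{1-\kappa}\to\infty$. Choose integers $v\to\infty$ so slowly that $N=v^4q$ and $\lambda=vN^\beta$ satisfy

$$kN\lambda^{-\gamma}\to\infty,\qquad v(N/p)^\beta\to0.$$

Take the law and the subsequence from Lemma 3.6 with $\nu_n=kN$ and $e_n=N^{-\beta}$. Let $T$ consist of the points in positions $N+1,\dots,2N$ of the even large blocks, so that $|T|\asymp kN$. If $t\in T$ is the $u$-th point of its block, put

$$W_t=\sum_{r<u}c_rX_{t-r},\qquad R_t=\sum_{u+q\le r<p}c_rX_{t-r},\qquad D_t=W_t+R_t-Z_t.$$

Then $W_t$ is a function of the block containing $t$, and $R_t$ is a function of the preceding large block. Since $Z_t=\sum_rc_rX_{t-r}$, the form $-D_t$ consists of the terms with $u\le r<u+q$ or $r\ge p$. It does not involve $Z_t$.

By (B.2) and Parseval's identity, $\|\sum d_rX_{t-r}\|\asymp(\sum d_r^2)^{1/2}$. Lemma 3.1 therefore gives, uniformly in $t\in T$ and for large $n$,

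$$\|W_t-Z_t\|\le MN^{-\beta},$$

$$\lambda\|D_t\|\le M\lambda\big(\sqrt q\,N^{-a}+p^{-\beta}\big)=M\big(v^{-1}+v(N/p)^\beta\big)\to0,$$

$$\lambda\|R_t\|\ge M_0^{-1}\lambda\big(\tau_{3N}(C)-\tau_p(C)\big)\ge cv,$$

where $c>0$ depends on $A$.

By Lemma 3.6, $\zeta_n=\exp\{i\lambda(W_\theta+R_\theta)\}\to1$ in probability under the joint law of the blocks. Under the product law, conditioning on the even blocks fixes $\theta$ and $W_\theta$ and leaves the law of each $R_t$ unchanged. So $\zeta_n$ is asymptotically uniform, and $\Delta_n^*\to1$ along the subsequence, by Lemma 3.5. ∎

**Proof of Theorem 2.4.** Put $N_0=0$ and $a_0=1$. At step $j\ge1$ the coefficients $a_0,\dots,a_d$, where $d=N_{j-1}$, have been defined. Set

$$\varepsilon_j=\frac{2^{-j-1}}{d+1},\qquad\eta_j=(\varepsilon_j/3)^{d+1}.$$

Choose first $n_j>n_{j-1}$, and then $N_j>d$, so large that the values of $p$ and $\ell$ at $n_j$ satisfy

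$$\sqrt{\frac{2d+1}p}\le\frac{\eta_j}j,\qquad j\sqrt{\frac{4\ell}{N_j-d}}\le\frac{\eta_j}j.\tag{3.9}$$

Put $a_r=\delta_j$ for $d<r\le N_j$, where $\delta_j>0$ is so small that

$$\delta_j\le\min_{1\le r\le N_j}\alpha_r,\qquad\delta_jN_j\le2^{-j-1}\min\Big(1,\ \min_{1\le l<j}\frac{\eta_l}{\lambda_l}\Big).\tag{3.10}$$

Finish the step by setting $\lambda_j=j/(\delta_j\sqrt{N_j-d})$. Then (i) holds.

With $h_0$ the standard normal density, let

$$h(x)=c\,h_0(x)\Big(1+\sum_{j\ge1}\varepsilon_j\sum_{r=0}^{N_{j-1}}\cos(\lambda_ja_rx)\Big).$$

The bracket lies in $[1/2,3/2]$, and the normalizing constant $c$ lies in $[2/3,1]$. The function $\phi$ is a combination of translates of $e^{-u^2/2}$ with positive summable weights. Thus (ii) holds, and $\phi(\lambda_ja_r)\ge\varepsilon_j/3$ for $r\le N_{j-1}$.

Take $n=n_j$ and $d=N_{j-1}$. For $1\le t\le2\ell$ write $X_t=V_t+R+D_t$, where

$$V_t=\sum_{r\le d}a_rZ_{t-r},\qquad R=\delta_j\sum_{d<r\le N_j}Z_{-r}.$$

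Then $\lambda_j\|R\|=j$. By (3.9) and (3.10),

$$\lambda_j\|D_t\|\le\lambda_j\delta_j\sqrt{2t}+\lambda_j\sum_{l>j}\delta_lN_l\le2\eta_j/j.$$

The sequence $e^{i\lambda_jV_t}$ is $d$-dependent, with mean $\mu_j=\prod_{r\le d}\phi(\lambda_ja_r)\ge\eta_j$. Its average over a large block has variance at most $(2d+1)/p$. Hence the statistics

$$G_l=\frac1{\mu_jp}\sum_{t\in I_l}e^{i\lambda_jX_t},\qquad l=1,2,$$

satisfy $E|G_l-e^{i\lambda_jR}|\le M/j$. By Lemma 3.5(ii), $G_l$ is a function of $f_{n,l}$. We have obtained (3.8) again, and (iii) follows as in the proof of Theorem 2.2. ∎

**Remark.** (1) The filters (3.6) depend on $n$. We do not claim that the lower bound of Theorem 2.1 for $\Delta_n$ is attained by one fixed filter. Theorem 2.3 has a fixed filter but concerns $\Delta_n^*$, and Theorem 2.4 has a fixed filter but only $\phi\in L^1$.

(2) Lemma 3.4 uses only (3.2) and the finite variance of the centred innovations. Under (1.4) we have $H(y)\le\min(2,M|y|)$, so (3.2) holds for every $\gamma\in(0,1)$. Two blocks are then asymptotically independent, uniformly on $\mathcal A(a)$, for every $a>3/2$. Hence the laws in $\mathcal Z(1,2)$ given by Theorem 2.2 for $k_n=2$ and $3/2<a<2$ violate (1.4).

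Call a sequence $2\le k_n=o(n)$ *admissible* if the conclusion of Theorem 2.1(i) holds with $\Delta_n$ in place of $\Delta_n^*$. Since $\kappa=1$ means $a=\frac12+\frac{m+1}{sm}$, and since $\mathcal Z(s,2)$ decreases as $s$ grows, we obtain

**Corollary 3.7.** (i) *For innovations with finite variance satisfying (1.3), a sequence $(k_n)$ is admissible if and only if $k_n=O(n^{(2a-4)/(2a-1)})$. In particular, $k_n=2$ is admissible if and only if $a\ge2$, and some sequence $k_n\to\infty$ is admissible if and only if $a>2$.*

(ii) *For a fixed filter as in Theorem 2.3, there is a scheme with $k_n\to\infty$ such that $\Delta_n^*\to0$ for all these innovation laws if and only if $a>2$.*

(iii) *Let (1.3) be replaced by $\int|u|^s|\phi(u)|\,du<\infty$, for any $s>0$. Then an admissible sequence exists for every $a>1$ if and only if $s\ge3$.*
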